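# When to Stop Looking: Index Optimism Without a Rate Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a small refresh budget should abandon a source that changes too quickly to keep fresh. We ask whether index optimism learns to do so. This rule ranks each source by its largest Whittle index over statistically plausible change rates, and its known guarantees for refresh scheduling use a finite grid of candidates. We show that, once every rate is a candidate, it never stops. For a two-source class, its expected excess cost on any strictly unprofitable source is asymptotic to an explicit constant times $T/\log T$. Grids of mesh $1/T$ give the same asymptotics. The order $T/\log T$ also holds for any number of sources and any budget, with all rates unknown, whenever refreshing a fixed set is strictly optimal. On these instances, sparse forced visits reduce the excess to $O(\log^2T)$. In the two-source class, every nondecreasing likelihood cutoff of at least $1/2$ incurs $\Omega(T^{2/3})$, and this exponent is attained. The same mechanism removes a known failure: frozen candidate sets, which have linear excess on finite grids, have bounded excess on every useful source.

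## 1 Introduction

An agent that tracks a supplier catalog and a live auction price may be unable to keep both current. The price can go stale so soon after each call that the call is better spent on the catalog. When change rates are unknown, the agent has to discover this from its own refreshes.

Anonymous (2027) proposes index optimism for this setting. The scheduler keeps the rates whose log-likelihood is within a cutoff of the maximum and uses the largest index among them. With candidates on a finite grid, reopening this set at every decision gives bounded excess cost on a source worth refreshing, while freezing it between visits can give linear excess. For a source that should be abandoned, the guarantee is $o(T)$.

The grid appears to be a computational convenience, and refining it improves the approximation bound of that paper. We ask whether the scheduler can still give up on a source when the grid is removed.

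It cannot. As the smallest plausible rate rises toward the break-even rate, the scheduler waits longer between visits. After a long wait, nearly every plausible rate predicts a change, so the observation says little. The evidence in a visit is always less than the evidence still needed to stop. Meanwhile the cutoff grows and pays for further visits.

This observation has three consequences.

- Index optimism has excess $\Theta(T/\log T)$ on sources it should abandon. We find the exact constant for two sources (Section 4) and the order for arbitrary population and budget (Section 4.2).
- The separation between frozen and reopened sets disappears. Both have bounded excess on useful sources and the same leading term on unprofitable ones (Section 4).
- Retuning the cutoff can lower the exponent to $2/3$ and no further (Section 4.1).

## 2 A model of refresh without a grid

**Sources and indices.** We use the model of Anonymous (2027). Source $i$ changes independently in each slot with probability $p_i\in(0,1)$, and a stale copy costs a known $g_i>0$ per slot. At most $B$ of the $N$ sources are refreshed per slot, before cost is charged. All copies are fresh at time zero. A visit at age $h$ reveals only whether the source has changed, which has probability $1-(1-p_i)^h$.

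The Whittle index of a source with weight $g$ and rate $p>0$ can be written as

$$W(h;p)=\frac gp\,[1-\psi_h(p)],\qquad \psi_h(p)=(1+hp)(1-p)^h=\mathbb P\{\mathrm{Bin}(h+1,p)\le1\}.$$

We set $W(h;0)=0$. The function $\psi_h(p)$ decreases in both arguments, and $W(1;p)=gp$. For $p,x>0$,

$$W(h;p)\ge g/x\iff x-p\ge x\,\psi_h(p),\tag{1}$$

and likewise with strict inequalities.

**Index optimism.** Let $\ell_t$ be a source's log-likelihood from observations strictly before $t$. Given candidates $\mathcal G$ and a cutoff $b_t$, its plausible set is

$$\mathcal C_t=\{p\in\mathcal G:\ \ell_t(p)\ge\max\nolimits_{\mathcal G}\ell_t-b_t\}.$$

At each $t\ge1$, the scheduler visits the $B$ sources with the largest values of $\max_{p\in\mathcal C_t}W(h;p)$. We call it *grid-free* when $\mathcal G=[0,1]$. Fix $\alpha>1$ and put $\beta_t=\alpha\log\max\{t,2\}$. We consider three cutoffs.

- *Reopened:* $b_t=\beta_t$. This is the algorithm UCB-WIRS.
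- *Frozen:* $b_t=\beta_s$, where $s$ is the source's last visit before $t$, or zero if there is none.
- *Doubling:* $b_t=\beta_{t'}$, where $t'$ is the least power of two with $t'\ge t$.

The excess $R_T$ is the expected cost of the first $T$ slots minus $T$ times the optimal average cost $\rho_*$.

**The two-source class.** Let $N=2$ and $B=1$. Source 1 is known and wins ties. Source 2 has weight $g$ and unknown rate $p_*$, and $c=g_1p_1>g$. Source 2 is then never visited in consecutive slots. It is visited exactly when its optimistic index exceeds $c$, and each visit costs $c$ in staleness of source 1. Write

$$\theta=g/c,\qquad z=1-\theta,\qquad \lambda=-\log z.$$

We use one result of Anonymous (2027, Theorem 1 and Proposition 2). If $p_*\ge\theta$, never visiting source 2 is optimal and $\rho_*=g$. If $p_*<\theta$, visiting it with any period $h$ satisfying $W(h-1;p_*)\le c\le W(h;p_*)$ is optimal. We call the source *useful* if $p_*<\theta$ and *unprofitable* if $p_*>\theta$.

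Let $n_T$ count its visits before $T$, and let $h_1,h_2,\dots$ be their ages. Summing the cost over cycles gives, for an unprofitable source,

$$R_T=\Delta\,\mathbb En_T+\frac g{p_*}\,\mathbb E\sum_{k\le n_T}(1-p_*)^{h_k}+O(1),\qquad \Delta=c-\frac g{p_*}>0.\tag{2}$$

## 3 The evidence in a refresh

For $x\in\mathcal G\cap(0,1)$, define

$$\Gamma_t(x)=\max_{p\in\mathcal G,\ p\ge x}\ell_t(p)-\ell_t(x),\qquad D_t(x)=b_t-\Gamma_t(x).$$

The *slack* $D_t(x)$ is the evidence still needed to exclude every rate at most $x$. One observation at age $h$ supplies at most

$$u_h(x)=-\log[1-(1-x)^h].$$

**Lemma 1 (A visit never exhausts the slack).** *In the grid-free two-source class, suppose source 2 is visited at time $t$ and age $h$, with $b_t\ge1/2$. Then $\lambda h\ge2$ and*

$$u_h(\theta)\le\min\Big\{0.7,\ \frac5{\theta h}\Big\}\,D_t(\theta).\tag{3}$$

*Consequently, under any nondecreasing cutoff of at least $1/2$, we have $D_t(\theta)>0$ at all times on every path.*

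*Proof sketch.* By (1), a visit needs a plausible rate below $\theta$ by order $hz^h$. Concavity of the log-likelihood converts this distance into slack of the same order. The observation supplies only order $z^h$. Appendix B.1 computes the constants. □

## 4 Learning when to stop

During a wait of $h$ slots, the cutoff grows by about $\alpha h/t$. The next visit uses about $z^h$ of slack. These amounts balance at $h\approx(\log t)/\lambda$, whatever the true unprofitable rate is.

**Theorem 1 (Nearly linear excess).** *In the two-source class with $p_*>\theta$, the grid-free reopened and frozen rules both satisfy*

$$R_T=(1+o(1))\Big(c-\frac g{p_*}\Big)\log\Big(\frac c{c-g}\Big)\frac T{\log T}.$$

*The reopened rule has the same asymptotics on any finite grids $\mathcal G_T$ that contain $p_*$ and a point of $[\theta-2/T,\theta-1/T]$.*

*Proof sketch.* A rate about $1/T$ below $\theta$ keeps nonnegative slack until time $T$, which bounds every wait from above. Many substantially shorter waits would exclude $\theta$. Appendix B.3 gives the proof. □

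The leading constant does not depend on $\alpha$. It increases with $p_*$, so the scheduler loses most on the sources that are most clearly unprofitable.

The inability to stop also prevents starvation. On every finite grid with $p_*\in\mathcal G$ and $p_*<\theta\le\max\mathcal G$, the frozen rule has $R_T=\Omega(T)$ (Anonymous, 2027, Corollary 1). This loss comes from the grid.

**Theorem 2 (Bounded excess with frozen sets).** *In the two-source class with $p_*<\theta$, the grid-free frozen, reopened and doubling rules all satisfy $R_T=O(1)$.*

Appendix B.4 gives the proof.

### 4.1 From one cutoff to all cutoffs

Since cutoff growth pays for the visits in Theorem 1, one might slow it, halt it, or adapt it to the data. None of these changes gives logarithmic excess.

**Theorem 3 (The best exponent is $2/3$).** *Consider the grid-free two-source class with $p_*>\theta$.*

*(a) Every nondecreasing, possibly history-dependent cutoff $b_t\ge1/2$ has $R_T=\Omega(T^{2/3})$.*

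*(b) The doubling cutoff has $R_T=O(T^{2/3}\log^5T)$.*

*Proof sketch.* By (3), a visit removes a fraction $O(1/h)$ of the slack, and $h$ is at least of order $\log(1/D)$. After $n$ visits the slack is therefore at least $e^{-O(\sqrt n)}$, and the next wait is $O(\sqrt n)$. Thus $n$ visits take only $O(n^{3/2})$ slots. While the cutoff is constant, these estimates reverse up to logarithmic factors. See Appendix B.5. □

### 4.2 Multiple unknown sources

When the competitors are also learned, their estimates move the break-even rate at random. The order of the excess stays the same.

**Theorem 4 (Arbitrary population and budget).** *Let $1\le B<N$, with all rates unknown. Suppose a set $\mathcal K$ of $B$ sources satisfies*

$$\min_{j\in\mathcal K}g_jp_j>\max_{i\notin\mathcal K}g_i/p_i.\tag{4}$$

*Refreshing $\mathcal K$ in every slot is then optimal. Under any tie rule, the grid-free reopened scheduler visits each $i\notin\mathcal K$ an expected $\Theta(T/\log T)$ times, and $R_T=\Theta(T/\log T)$.*

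*Proof sketch.* Cutoff growth pushes the smallest plausible rate of source $i$ down at speed at least of order $1/(T\log^2T)$. This continues until it lies order $(\log^2T)/T$ below the moving break-even rate. The competitors' noise needs order $\log^4T$ slots to close that gap. A running-maximum argument shows that the gap is open for a positive fraction of the horizon. Appendix C gives the proof. □

**Remark 1 (The loss is avoidable).** Under (4), inserting $\Theta(\log^2t)$ double round-robin passes by time $t$ reduces the excess to $O(\log^2T)$ (Appendix C.5). A few forced visits at short ages replace many voluntary visits at long ages.

## 5 Related work

**Refresh scheduling.** The closest work is Anonymous (2027). We take from it the model, the scheduler, the frozen rule, the two-source optimum, the affinity martingale in Lemma 3, and the interval count in Appendix B.4. Its learning guarantees, including those for off-grid true rates, concern a fixed finite candidate set and are consistent with ours. The index goes back to Avrachenkov & Borkar (2018).

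Upadhyay et al. (2020) obtain $O(\sqrt T)$ regret against Poisson crawling policies through explicit exploration. They also note concavity of the log-likelihood in the Poisson rate, and show that logarithmically growing waits mark the boundary of identifiability. Theorem 1 shows that optimism drives its own waits to that boundary for the rate $\theta$.

**Optimism and its failures.** Wang et al. (2023) prove a square-root bound, up to logarithms, for value optimism in fully observed episodic restless bandits. They propose maximizing the index over a continuous confidence region as a heuristic. Our results show what this heuristic can lose under refresh feedback with likelihood-based regions.

Lattimore & Szepesvári (2017) show that optimism can miss the optimal logarithmic regret of linear bandits by an arbitrarily large constant factor. They also discuss its known failure in partial monitoring, where informative actions may never be optimistic. Here the optimistic actions become uninformative gradually, and we determine the resulting rate. Updating confidence sets on a doubling schedule is standard (Jaksch et al., 2010).

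**Incomplete learning.** In Bayesian pricing, beliefs can remain on one side of a point at which the chosen price is uninformative (McLennan, 1984; Harrison et al., 2012). Lemma 1 is a barrier of this kind for a confidence endpoint. In our setting it keeps the learner experimenting.

## 6 Scope and limitations

**Instances.** We do not treat the critical rate $p_*=\theta$. Theorem 4 requires a fixed optimal set and gives the order without a constant.

**Schedulers.** Theorem 3 concerns likelihood level sets with nondecreasing cutoffs, and its two bounds differ by a logarithmic factor. All cost bounds are asymptotic, and we report no experiments.

## 7 Conclusion

A finite grid leaves a gap below the break-even rate, and that gap lets index optimism reject every useful rate. Without it, each visit removes only part of the remaining doubt. This protects useful sources from starvation and keeps unprofitable ones in the schedule at nearly linear cost.

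## A Likelihood bounds

Throughout, $T$ is sufficiently large and $\Lambda=\log T$. Constants $C$ may change between lines and depend only on the instance and $\alpha$. We use Ville's inequality: a nonnegative martingale started at one ever reaches $y$ with probability at most $1/y$. Each visit age is determined by the preceding history, so likelihood ratios against the true rate are such martingales.

### A.1 Properties of the slack

An observation adds $h\log(1-p)$ or $\log[1-(1-p)^h]$ to $\ell_t(p)$. Both are concave, so $\mathcal C_t$ contains every candidate between two of its points. The first term has derivative $-h/(1-p)$, and the second has derivative in $[0,1/p]$. We record four facts.

**(S1)** *$D_t(x)\ge0$ if and only if $\mathcal C_t$ has a point at most $x$.*

If a maximizer over $\mathcal G$ is at most $x$, then $\Gamma_t(x)=0$ and both statements hold. Otherwise both are equivalent to $x\in\mathcal C_t$.

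**(S2)** *An observation at age $h$ raises $\Gamma(x)$ by at most $u_h(x)$. A changed observation never lowers it.*

For $p\ge x$, the increment of $\ell(p)-\ell(x)$ lies in $[0,u_h(x)]$ after a change and is nonpositive otherwise.

**(S3)** *Suppose all past ages are at least a real number $m\ge1$, and $p\in\mathcal C_t$ satisfies $p<x$. Then*

$$D_t(x)\ge b_t\frac{\xi}{1+\xi},\qquad \xi=\frac{m(x-p)}{1-x}.$$

*In particular, $m=1$ gives $D_t(x)\ge b_t(x-p)$.*

Every likelihood term is concave in the variable $y_p=(1-p)^m$, since $h/m\ge1$. If $p'\ge x$ attains $\Gamma_t(x)$, concavity gives

$$\Gamma_t(x)\le\frac{y_x-y_{p'}}{y_p-y_{p'}}\,[\ell_t(p')-\ell_t(p)]\le\frac{y_x}{y_p}\,b_t.$$

Bernoulli's inequality gives $y_p/y_x\ge1+\xi$.

**(S4)** *If $\mathcal G=[0,1]$, then $\Gamma_t(x)=\int_x^1\max\{\ell_t'(p),0\}\,dp$.*

This also follows from concavity.

### A.2 Coverage and information

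**Lemma 2 (Coverage).** *For any policy, $\eta\in(0,1)$ and $y\ge1$,*

$$\mathbb P\Big\{\exists t\le T:\ \max_{[0,1]}\ell_t-\ell_t(p_*)>y\Big\}\le C_\eta\,\Lambda\,e^{-(1-\eta)y}.$$

*Proof.* We have $|\ell_t'(p_*)|\le KT$ with $K=1/[p_*(1-p_*)]$. On the stated event, concavity puts the maximizer $\hat p$ at distance at least $1/(KT)$ from $p_*$.

There are $O_\eta(\Lambda)$ points $p_*\pm(1-\eta)^{-k}/(KT)$, $k\ge0$, in $[0,1]$. One of them, $p'$, lies between $p_*$ and $\hat p$ with $|p'-p_*|\ge(1-\eta)|\hat p-p_*|$. Concavity gives $\ell_t(p')-\ell_t(p_*)\ge(1-\eta)y$. Apply Ville's inequality at each point and sum. ∎

Suppose $p_*\in\mathcal G$ and $b_t\ge\alpha\log t-C$. Choosing $\eta$ with $\alpha(1-\eta)>1$ gives

$$\sum_t\mathbb P\{p_*\notin\mathcal C_t\}<\infty,\qquad \mathbb P\{\exists t\in[\sqrt T,T]:p_*\notin\mathcal C_t\}=O(T^{-1/2}).\tag{5}$$

**Lemma 3 (Information).** *Let $\theta<p_*\in\mathcal G$ and $I_t=\sum_{k\le n_t}z^{h_k}$. Consider any policy, and suppose $b_t\le\alpha\log(2T)$ for $t\le T$.*

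*(a) With probability at least $1-T^{-2}$, every $t\le T$ at which $\mathcal C_t$ meets $[0,\theta]$ has $I_t\le C\Lambda$.*

*(b) On any path with $I_T\le C\Lambda$, we have $n_T\le(1+o(1))\lambda T/\Lambda$. Moreover, for a constant $C_1$,*

$$\ell_t'(p)\le S:=C_1\Lambda^2\qquad\text{for all }t\le T,\ \ p\ge\theta-1/\Lambda.\tag{6}$$

*Proof.* Let $A_h(x)=\sum_y\sqrt{P_x(y\mid h)P_{p_*}(y\mid h)}$ be the affinity of the two observation laws. Then

$$Z_t(x)=e^{[\ell_t(x)-\ell_t(p_*)]/2}\Big/\prod_{k\le n_t}A_{h_k}(x)\tag{7}$$

is a nonnegative martingale started at one. Also,

$$-\log A_h(\theta)\ge1-A_h(\theta)\ge\tfrac12\big[z^{h/2}-(1-p_*)^{h/2}\big]^2\ge z^h/C.$$

If $\mathcal C_t$ meets $[0,\theta]$, concavity gives $\ell_t(\theta)\ge\ell_t(p_*)-b_t$. On the event $\sup_tZ_t(\theta)<T^2$, it follows that $I_t/C\le b_t/2+2\Lambda$. This proves (a).

For (b), at most $CT/\Lambda^2$ visits have $z^h\ge\Lambda^3/T$. All others have age greater than $(\Lambda-3\log\Lambda)/\lambda$, and the ages sum to at most $T$. This bounds $n_T$.

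By concavity it suffices to check (6) at $p=\theta-1/\Lambda$, where $\ell_t'(p)\le C\sum_kh_k(z+1/\Lambda)^{h_k}$. Fix a large constant $K$. A summand with $h_k\le K\Lambda$ is at most $C\Lambda z^{h_k}$, and every other summand is at most $h_k/T$. ∎

In the two-source class, every visit requires a plausible rate below $\theta$. Applying (a) at the last visit gives

$$\mathbb P\{I_T\le C\Lambda\}\ge1-T^{-2},\qquad \mathbb E\sum_{k\le n_T}(1-p_*)^{h_k}\le\mathbb EI_T=O(\Lambda).\tag{8}$$

## B Proofs for two sources

### B.1 Proof of Lemma 1

Let $p\in\mathcal C_t$ satisfy $W(h;p)>c$. Markov's inequality gives $1-\psi_h(p)\le(h+1)p/2$. Hence this visit, and likewise every earlier one, has age greater than $m=(2-\theta)/\theta>1$. Since $\lambda\ge2\theta/(2-\theta)$, we obtain $\lambda h\ge2$. Put $w=z^h\le e^{-2}$.

By (1), $\theta-p>\theta\psi_h(\theta)$. Apply (S3) at $x=\theta$ with this $m$. Since $1+h\theta\ge3-\theta$,

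$$\xi\ge\frac{2-\theta}{1-\theta}\,\psi_h(\theta)\ge\frac{(2-\theta)(3-\theta)}{1-\theta}\,w\ge6w.\tag{9}$$

Using $u_h(\theta)\le w/(1-w)$ and $b_t\ge1/2$,

$$\frac{u_h(\theta)}{D_t(\theta)}\le\frac{1+6w}{3(1-w)}\le\frac{1+6e^{-2}}{3(1-e^{-2})}<0.7.\tag{10}$$

Also $\xi\ge\psi_h(\theta)$ and $\psi_h(\theta)\le1$, so $D_t(\theta)\ge\psi_h(\theta)/4\ge\theta hw/4$. Together with $u_h(\theta)\le5w/4$, this proves (3). The initial slack is positive, so the last assertion follows from (S2). ∎

### B.2 A candidate that survives the horizon

**Lemma 4.** *Let $v\in\mathcal G\cap[\theta-2/T,\theta-1/T]$. Under the reopened or frozen rule, $D_t(v)\ge0$ for all $t\le T$ on every path. For the grid-free frozen rule, also $b_T\ge\alpha\log T-C$ on every path.*

*Proof.* We show by induction that $\Gamma_{s+1}(v)\le\beta_s$ after each visit at a time $s\le T$. This suffices for the first claim, because all later cutoffs are at least $\beta_s$. Initially $\Gamma=0$. Let $h$ be the age of the visit and put $H=\lceil\Lambda/\lambda\rceil$.

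If $h\ge H$, then $(1-v)^h\le(1+o(1))/T$. Hence $u_h(v)\le2/T\le\beta_s-\beta_{s-h}$, and (S2) completes the step.

If $h<H$, the plausible rate $p$ that causes the visit satisfies

$$\theta-p>\theta\psi_h(\theta)\ge\theta\psi_{H-1}(\theta)\ge\theta^2(H-1)/T.$$

Uniformly in such $h$, we therefore have $v-p\ge(1-o(1))\theta\psi_h(\theta)$ and $u_h(v)=(1+o(1))u_h(\theta)$. Calculations (9) and (10) at $x=v$ give $u_h(v)\le(0.7+o(1))D_s(v)$. Thus $\Gamma_{s+1}(v)\le b_s\le\beta_s$.

For the second claim, let $s$ be the last visit before $T$, or zero if there is none. The plausible interval is constant on $(s,T]$ and has a point at most $v$. We have $\ell_T(\theta/2)\ge-s\log(2/\theta)$ and $\max\ell_T\le0$. Put $\varepsilon=1/[2(s+1)\log(2/\theta)]$. By concavity, $(1-\varepsilon)\hat p+\varepsilon\theta/2$ is plausible for any maximizer $\hat p$.

The interval therefore contains some $p\in[\varepsilon\theta/2,v]$. By (1), this point forces a visit by age $C(s+1)$ if $p\le\theta/2$, and by age $C\Lambda$ otherwise. Hence $T-s\le C(s+1+\Lambda)$, which gives $s+1\ge T/C$. ∎

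In particular, (5) holds for all three grid-free rules.

### B.3 Proof of Theorem 1

Lemma 3(b) and (8) give $\mathbb En_T\le(1+o(1))\lambda T/\Lambda$.

For the reverse bound, take $v$ as in Lemma 4. By (5), with probability $1-o(1)$ the true rate is plausible throughout $[\sqrt T,T]$. By (S1), each plausible set also has a point at most $v$, so it contains $v$.

Put $H^+=\lceil(\Lambda+2\log\Lambda)/\lambda\rceil$. Then $\psi_{H^+}(v)=O(1/(T\Lambda))$, and (1) gives $W(H^+;v)>c$. Every $H^+$ consecutive slots in $[\sqrt T,T)$ therefore contain a visit. Thus $\mathbb En_T=(1+o(1))\lambda T/\Lambda$, and (2) and (8) finish the proof. ∎

### B.4 Proof of Theorem 2

With (5) available, we follow the counting argument of Anonymous (2027, Appendix C.3). Let $H_*=\min\{h:W(h;p_*)>c\}$. Only finitely many $h$ have $W(h;p_*)<c$. Choose $p_-<p_*<p_+$ in $(0,1)$ so that each of these strict inequalities holds throughout $[p_-,p_+]$.

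Call $t$ *bad* if $\mathcal C_t$ omits $p_*$ or contains one of $p_\pm$. At every other time, $p_*\in\mathcal C_t\subset(p_-,p_+)$.

Let $K$ count the slots that omit $p_*$. By (5), $\mathbb EK<\infty$. A wait of length $h>H_*$ contains at least $h-H_*$ of them. If $n_t'$ counts observations before $t$ at ages at most $H_*$, then

$$t\le H_*n_t'+(H_*+1)K+H_*.$$

Let $\bar A<1$ be the largest value of $A_h(p_\pm)$ for $1\le h\le H_*$. Markov's inequality applied to (7) gives

$$\mathbb P\{p_\pm\in\mathcal C_t\}\le\mathbb P\Big\{K>\frac t{2H_*+2}\Big\}+Ct^{\alpha/2}\bar A^{\,t/(2H_*)-1}.$$

Both terms are summable, so the expected number of bad slots is finite.

A completed cycle of length $h$ has excess in $[0,c+gh]$. The excess is zero unless $h>H_*$ or $W(h;p_*)<c$. In the first case the cycle contains $h-H_*$ bad slots. In the second it has length below $H_*$ and ends at a bad slot. The unfinished cycle has excess at least $-c$, and at most a constant times one plus its number of bad slots. Summing proves $R_T=O(1)$. ∎

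### B.5 Proof of Theorem 3

**Part (a).** Put $y=\max\{1,-\log D_t(\theta)\}$. Raising the cutoff cannot increase $y$. At a visit, Lemma 1 gives $D_t(\theta)\ge z^h$ and $\lambda h\ge2$, so $y\le\lambda h$.

Since $-\log(1-f)\le2f$ on $[0,0.7]$, (3) shows that a visit raises $y$ by at most $10/(\theta h)\le C/y$. Each visit therefore raises $y^2$ by at most a constant. After $n$ visits,

$$D_t(\theta)\ge e^{-C\sqrt{n+1}}.$$

We have $\ell_t'\le2n/\theta$ on $[\theta/2,\theta]$. By (S4) and (S1), some plausible rate is at most $\theta-\varepsilon_n$, where $\varepsilon_n=e^{-C'\sqrt{n+1}}\le\theta/2$ for a suitable constant $C'$.

The first visit has a deterministic age, since $\mathcal C_t=[0,1]$ until then. It reports a change with probability at least $p_*$. Choose $p_0\in(0,\theta/2)$ so small that this report gives $p_0$ a likelihood ratio of at most $1/2$ against $p_*$. By Ville's inequality, the ratio then stays below one forever with conditional probability at least $1/2$.

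On this event every later maximizer exceeds $p_0$, so $\mathcal C_t$ meets $[p_0,\theta-\varepsilon_n]$. By (1), the next visit occurs no later than the first age with $\psi_h(p_0)<\varepsilon_n$. That age is at most $C\sqrt{n+1}$. Hence $T\le C(n_T+1)^{3/2}$ with probability at least $p_*/2$, and (2) proves (a).

**Part (b).** By (5) and (8), we may assume that $I_T\le C\Lambda$ and that $p_*$ is plausible throughout $[\sqrt T,T]$. The complementary event and the first $\sqrt T$ slots contribute $O(\sqrt T)$ expected visits.

Split $[\sqrt T,T)$ into segments at each cutoff increase and after each unchanged observation. By (8), the expected number of segments is $O(\Lambda)$. Within a segment, $D_t(\theta)$ is nonincreasing by (S2). Set aside

- the first and last visit of each segment,
- the $O(\Lambda^5)$ visits with $z^h\ge\Lambda^{-4}$, and
- the at most $T^{2/3}$ visits with $h>T^{1/3}$.

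Consider a remaining visit at time $t$ and age $h$. Put $x=\theta-2hz^{h-1}$. Since $z^h<\Lambda^{-4}$, we have $hz^h=o(\Lambda^{-3})$ and

$$\psi_{h-1}(x)\le hz^{h-1}\exp(2h^2z^{h-2})<2hz^{h-1}.$$

Thus $W(h-1;x)>c$. The same plausible set caused no visit at age $h-1$, so $x\notin\mathcal C_t$. As $p_*\in\mathcal C_t$, (S1) gives $D_t(x)<0$. Now (S4) and (6) yield

$$D_t(\theta)\le2Shz^{h-1}\le1.$$

Hence $\Gamma_t(\theta)\ge b_t-1\ge1$, and (6) shows that the maximizer satisfies $\hat p-\theta\ge1/S$. The visit reports a change, so it raises $\Gamma(\theta)$ by at least

$$\log\frac{1-(1-\hat p)^h}{1-z^h}\ge z^h-(1-\hat p)^h\ge\frac{z^{h-1}}S\ge\frac{D_t(\theta)}{2S^2T^{1/3}}.$$

At every remaining visit, $z^{T^{1/3}}\le D_t(\theta)\le1$, where the lower bound comes from Lemma 1. A segment therefore contains at most $1+2\lambda S^2T^{2/3}$ such visits. Thus $\mathbb En_T=O(\Lambda^5T^{2/3})$, and (2) and (8) prove (b). ∎

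## C Proofs for multiple unknown sources

Call the sources in $\mathcal K$ *core* and the others *peripheral*. Put $c=\min_{j\in\mathcal K}g_jp_j$.

Each peripheral visit at a positive time displaces a core visit and costs at least $c$. Each reset of a peripheral source $i$ saves at most $g_i/p_i$. Relative to the average cost $\sum_{i\notin\mathcal K}g_i$ of always refreshing $\mathcal K$, every policy therefore has excess at least

$$\sum_{i\notin\mathcal K}(c-g_i/p_i)\,\mathbb En_{i,T}-O(1).$$

This proves optimality. Our scheduler uses its full budget, so its excess is also at most $C\sum_{i\notin\mathcal K}\mathbb En_{i,T}$. It remains to count visits.

Fix a peripheral target $i$ and put $\theta=g_i/c<p_i$. Symbols without a source subscript refer to this target.

### C.1 The upper bound and a likely event

By (5) and Lemma 3, with probability $1-O(T^{-1/2})$ both of the following hold:

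- all true rates are plausible throughout $[\sqrt T,T]$;
- the conclusion of Lemma 3(a) holds for every peripheral source $k$, at the level $g_k/c$.

Core indices are then at least $c$ on $[\sqrt T,T]$. A peripheral source $k$ visited in this period must have a plausible rate below $g_k/c$. Hence it either has no visit in $[\sqrt T,T)$ or satisfies $I_{k,T}\le C\Lambda$. Lemma 3(b) gives $\mathbb En_{k,T}=O(T/\Lambda)$.

Call a peripheral visit *quick* if its age is at most $2N+2$. On the same event, $[\sqrt T,T)$ contains only $O(\Lambda)$ quick visits.

We next show that almost surely $D_t(\theta)\ge0$ for all large $t$. This is immediate if the target has finitely many visits, because $\beta_t\to\infty$. Otherwise, by (5) and Borel–Cantelli, each late visit has index at least $c$. Then (1) and (S3) give $D_t(\theta)\ge\beta_t\theta z^h$. Once $\beta_t\ge\theta^{-2}$, this is at least $z^h/\theta\ge u_h(\theta)$, so the slack remains nonnegative after the visit.

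Put $t_0=\lceil T/2\rceil$. Let $\mathcal E$ be the event that the two listed properties hold and $D_t(\theta)\ge0$ throughout $[t_0,T]$. Then $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, Lemma 3(a) at time $T$ gives $I_T\le C\Lambda$, so (6) holds for the target. The pathwise statements below are on $\mathcal E$.

### C.2 The moving break-even rate

Define

$$\bar p_j(t)=\max\mathcal C_{j,t},\qquad c_t=\min_{j\in\mathcal K}g_j\bar p_j(t),\qquad\theta_t=g_i/c_t.$$

Every core index is at least $c_t$. If all core ages equal one, the smallest core index equals $c_t$.

There are $o(T)$ peripheral visits, so each core source has at least $T/4$ age-one observations by $t_0$. Each contributes at least one to $-\ell_{j,t}''$. For $t\in[t_0,T]$, the interval $\mathcal C_{j,t}$ therefore has length at most $r=C\sqrt{\Lambda/T}$. It contains $p_j$, so

$$\theta-Cr\le\theta_t\le\theta.\tag{11}$$

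Any $N$ consecutive slots that skip a given core source contain a quick visit. Core ages on $[t_0,T]$ are thus $O(\Lambda)$.

Let $M_j(t)=\ell_{j,t}'(p_j)$. Near $p_j$, an observation of age $h$ contributes at most $Ch$ to $|\ell_{j,t}''|$. For $s,t\in[t_0,T]$ with $|t-s|\le\Lambda^4$,

$$\sup_{|p-p_j|\le r}|\ell_{j,t}'(p)-\ell_{j,s}'(p)|\le V:=|M_j(t)-M_j(s)|+Cr\Lambda^4.$$

Name the two times so that $\bar p_j(t)\ge\bar p_j(s)$, and let $\hat p$ maximize $\ell_{j,s}$. The endpoint $\bar p_j(s)$ lies in $(0,1)$, so its likelihood deficit is exactly $\beta_s$. Concavity gives the first inequality below, and plausibility of $\bar p_j(t)$ at time $t$ gives the second:

$$\beta_s\Big(1+\frac{\bar p_j(t)-\bar p_j(s)}r\Big)\le\ell_{j,s}(\hat p)-\ell_{j,s}(\bar p_j(t))\le\beta_t+2rV.$$

Since $r^2/\beta_s=O(1/T)$ and $|\beta_t-\beta_s|=O(\Lambda^4/T)$, we obtain

$$|\theta_t-\theta_s|\le\frac CT\Big(1+\sum_{j\in\mathcal K}|M_j(t)-M_j(s)|\Big).\tag{12}$$

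### C.3 The lower endpoint follows the break-even rate

Write $L_t=\min\mathcal C_t$. There is a constant $C_2$ such that $u_h(x)\le C_2z^h$ whenever $x\ge\theta-1/\Lambda$ and $h\le2\Lambda/\lambda$. Let $H$ be the least positive integer with $C_2z^H\le H/(2T)$. Then $H\sim\Lambda/\lambda$. Put

$$a=\frac\theta4\,\psi_{H-1}(\theta)=\Theta\Big(\frac{\Lambda^2}T\Big),\qquad \mu=\frac1{2TS}=\Theta\Big(\frac1{T\Lambda^2}\Big).$$

Call a target visit *short* if its age is below $H$, and *long* otherwise.

**Short visits leave a gap.** Consider a short visit at time $s\in[t_0,T)$. The target's index is at least $c_s$, so some plausible $p$ satisfies $\theta_s-p\ge\theta\psi_h(\theta)/2$. For $x=\theta_s-a$, this gives $x-p\ge\theta z^h/4$. By (S3),

$$D_s(x)\ge\beta_s\theta z^h/4\ge C_2z^h\ge u_h(x).$$

Hence $D_{s+1}(\theta_s-a)\ge0$.

**Long visits let the endpoint fall.** The cutoff grows by at least $1/T$ per slot. At any level $x\ge\theta-1/\Lambda$, a long visit uses at most $H/(2T)$ of slack.

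Suppose the last short visit in $[t_0,t)$ occurs at $s$. At most $(t-s-1)/H$ long visits follow it before $t$, so

$$D_t(\theta_s-a)\ge\frac{t-s-1}{2T}.$$

By (S4), (6) and (S1),

$$L_t\le\theta_s-a-\mu(t-s-1).$$

All levels used here exceed $\theta-1/\Lambda$, since $r$, $a$ and $\mu T$ are $o(1/\Lambda)$.

If $[t_0,t)$ has no short visit and $t\ge3T/4$, start instead from $D_{t_0}(\theta)\ge0$. There are at most $1+(t-t_0)/H$ long visits, so

$$L_t\le\theta-\mu(t-t_0-H)\le\theta-\mu T/5\le\theta_t-a.$$

Put $Y_t=\theta_t+\mu t$ and $\bar Y_t=\max_{t_0\le s\le t}Y_s$. In both cases,

$$\theta_t-L_t\ge a-\mu-(\bar Y_t-Y_t)\qquad(3T/4\le t\le T).$$

Call such a time *good* if $\bar Y_t-Y_t\le a/2$. At a good time, $L_t\le\theta_t-a/4<p_i$, so $\theta_t-a/4$ is plausible. Choose $H'=O(\Lambda)$ with $\psi_{H'}(\theta/2)<a/4$. By (1), at a good time the target's index exceeds $c_t$ whenever its age is at least $H'$.

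### C.4 Counting good times

Divide $[3T/4,T)$ into successive blocks of length $Q=\lfloor\gamma\Lambda^4\rfloor$ that share endpoints, discarding any remainder. The constant $\gamma\in(0,1]$ is chosen below. Let $O_k$ be the maximum minus the minimum of $Y$ on block $k$.

Each $M_j$ is a martingale whose increments have fourth moments at most

$$p_j^{-4}+\sup_h h^4(1-p_j)^{h-4}<\infty.$$

The martingale inequality $\mathbb E\max_k|\sum_{l\le k}d_l|^4\le C\,\mathbb E(\sum_l d_l^2)^2$ (Burkholder, 1973) bounds the fourth moment of its oscillation on a block by $CQ^2$. Using (12) and $\mu Q\le C\sqrt Q/T$, we get

$$\mathbb E[O_k^4\mathbf 1_{\mathcal E}]\le CQ^2/T^4,$$

with $C$ independent of $\gamma$. Therefore

$$\mathbb E\sum_kO_k\mathbf 1\{O_k>a/2\}\mathbf 1_{\mathcal E}\le\frac TQ\Big(\frac2a\Big)^3\frac{CQ^2}{T^4}\le\frac{C\gamma}{\Lambda^2}.\tag{13}$$

Choose $\gamma$ so that the right side is at most $\mu T/20$.

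By (11), $\bar Y$ rises by at least $\mu T/5$ over these blocks on $\mathcal E$. Its rise on block $k$ is at most $O_k$. Since $\mathbb P(\mathcal E)\ge1/2$, (13) shows that blocks with $O_k\le a/2$ contribute at least $\mu T/20$ to the expected rise on $\mathcal E$. The expected number of such blocks on which $\bar Y$ rises is thus at least

$$\frac{\mu T}{10a}=\Omega(T/\Lambda^4).$$

Every time in such a block is good, because the running maximum at its end is attained inside it. Each block holds $\Omega(\Lambda^3)$ disjoint windows of length $H'+2N+2$. This gives $\Omega(T/\Lambda)$ disjoint good windows in expectation.

Suppose a good window has no target visit. During its last $2N+2$ slots, the target's index exceeds $c_t$. No two consecutive slots there can both serve exactly $\mathcal K$, because in the second the target would outrank a core source. So at least $N+1$ of these slots contain peripheral visits. Two of them visit the same source, and the window contains a quick visit.

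Only $O(\Lambda)$ good windows can therefore miss the target. Hence $\mathbb En_{i,T}=\Omega(T/\Lambda)$, which completes the proof of Theorem 4. ∎

### C.5 Proof of Remark 1

Each double pass visits every source at an age of at most $N$. Every peripheral source $k$ therefore has $I_{k,t}=\Omega(\log^2t)$ deterministically. For large $t$, Lemma 3(a) with $T=t$ shows that its plausible set meets $[0,g_k/c]$ with probability at most $t^{-2}$.

An unforced peripheral visit requires either this event or the exclusion of a core source's true rate. By (5), the expected number of such visits is finite. The forced passes cost $O(\log^2T)$. ∎
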